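\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=30truemm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rS}{{\rm S}}
\newcommand{\rD}{{\rm D}}
\newcommand{\rU}{{\rm U}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Sample Complexity of Learning from Similar Pairs,\\ Dissimilar Pairs, and Unlabeled Data}
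\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary classifier can be trained from unlabeled points together with pairs marked as similar or dissimilar.
The known estimation error bounds for unbiased risk estimators in this setting are inversely proportional to the gap $\Delta$ between the class priors.
In this paper, we give a risk estimator that weights each pair by a learned function.
For every bounded Lipschitz loss, it replaces $\Delta$ in the model complexity term by the largest correlation with the label that the model attains.
For the zero-one loss, we then determine how many pairs and unlabeled points are necessary and sufficient.
Our upper and lower bounds agree up to universal constants, simultaneously in the VC dimension, the accuracy, the confidence, the prior gap, and the error of the best classifier.
\end{abstract}

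\section{Introduction}
Annotators who cannot disclose the class of an example may still be able to say whether two examples share a class.
\citet{bao2018} showed that the classification risk has an unbiased estimator based on similar pairs and unlabeled data.
\citet{shimada2019} added dissimilar pairs and obtained similar-dissimilar-unlabeled (SDU) classification.
Their estimation error bound is proportional to $1/\Delta$, where $\Delta$ is the difference between the class priors.
For a class of VC dimension $d$ and $\Delta\le1/2$, it asks for order $(d+\log\frac1\delta)/(\Delta^2\eps^2)$ pairs to reach excess error $\eps$ with confidence $1-\delta$.
Recent estimators built on this approach also divide by $\Delta$ \citep{tate2026,futami2026}.

Another approach learns the decision boundary first and decides afterwards which side is positive \citep{zhang2007}.
The work closest to ours is \citet{bao2022}.
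They expressed the classification error, up to a label flip, through the error of predicting similarities, and derived a rate $O(n^{-1/4})$ from $n$ pairs that does not involve $\Delta$.
They also showed that the flip can be resolved from pairs when the majority class is known.
These results do not bound the pointwise surrogate risk and do not use unlabeled data.
Moreover, we know of no matching lower bound for either approach.

In this paper, we improve both guarantees and prove optimality for the zero-one loss.
Let $L$ be an upper bound on the error of the best classifier in the class, and put $\theta=\max\{1-2L,\eps\}$ and $\lambda=\log\frac1\delta$.
We show that, up to universal constants, $n$ pairs and $n_\rU$ unlabeled points suffice if and only if
\begin{equation}\label{eq:intro}
n\gtrsim\frac{(L+\eps)(d+\lambda)}{\theta^2\eps^2}+\frac{L\lambda}{\theta^2\Delta^2}+\frac{\sqrt{(d+\lambda)\lambda}}{\Delta}
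\qquad\text{and}\qquad
n+n_\rU\gtrsim\frac{\lambda}{\Delta^2}.
\end{equation}

We make the following contributions.
\begin{itemize}
\item We represent the risk through an arbitrary \emph{witness} function and learn this function from data.
The value of the class prior is not needed (Sec.\,\ref{sec:method}).
\item Under the assumptions of \citet{shimada2019}, we bound the estimation error with a model complexity term free of $1/\Delta$.
Up to a constant, the bound is at least as good as theirs for every choice of their combination weights, once order $\lambda$ dissimilar pairs are expected (Secs.\,\ref{sec:bound} and \ref{sec:compare}).
\item We prove both directions of \eqref{eq:intro}.
This identifies when unlabeled data help, and shows that the exponent $1/4$ is optimal in the worst case (Secs.\,\ref{sec:optimal} and \ref{sec:conseq}).
\end{itemize}

\section{Preliminary}
This section fixes the setting and recalls two known results.

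\subsection{Problem Setting}
Let $(X,Y)$ follow a distribution $P$ on $\cX\times\{\pm1\}$ with class priors $\pi_\pm$.
We assume that the majority class is known and call it positive, so that $\Delta:=\pi_+-\pi_-\in(0,1)$.
Some such knowledge is necessary, since flipping all labels does not change any similarity.
The risk of $f:\cX\to\mathbb{R}$ under a loss $\ell$ is $R(f):=\E[\ell(f(X),Y)]$.
For a bounded function $g$, we write
\[
c(g):=\E[Yg(X)].
\]
Thus $c(1)=\Delta$, and a classifier $h:\cX\to\{\pm1\}$ has error $\err(h):=P(h(X)\ne Y)=(1-c(h))/2$.

Throughout, $0<\delta\le1/64$ and $\lambda:=\log(1/\delta)>4$.
The notation $A\lesssim B$ means $A\le CB$ for a universal constant $C$, whose value may change between lines, and $A\asymp B$ means $A\lesssim B\lesssim A$.
We set $\sign(0)=1$.
As usual, we assume that the relevant maps are measurable and that the extrema we use are attained.

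\subsection{Generation Process of Training Data}
We observe $n$ independent copies of $(X,X',S)$, where $(X,Y)$ and $(X',Y')$ are independent draws from $P$ and $S=YY'$.
Independently, we observe $n_\rU$ i.i.d.\ copies of $X$.
Put $N:=n+n_\rU$.
A pair is similar ($S=+1$) with probability $\pi_\rS=\pi_+^2+\pi_-^2$ and dissimilar with probability $\pi_\rD=2\pi_+\pi_-$.
The observed counts are $n_\rS$ and $n_\rD$.

\subsection{SDU Classification and Supervised Classification}
The Rademacher complexity of a class $\cF$ is $\Rad(\cF;k,\mu):=\E\sup_{f\in\cF}\frac1k\sum_{i=1}^k\sigma_if(Z_i)$, where the $Z_i\sim\mu$ and the uniform signs $\sigma_i$ are independent.
For general losses, we use the assumptions of \citet{shimada2019}:
\begin{equation}\label{eq:assume}
\Rad(\cF;k,\mu)\le\frac{C_\cF}{\sqrt k}\ \text{ for all }k,\mu,\qquad
\ell(\cdot,\pm1)\text{ is $\rho$-Lipschitz},\qquad
0\le\ell(f(x),\pm1)\le C_\ell .
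\end{equation}
The last condition is imposed for all $f\in\cF$ and $x\in\cX$.
Let $f^*$ minimize $R$ over $\cF$, and put $K:=\rho C_\cF/C_\ell+\sqrt\lambda$.

SDU classification minimizes a convex combination, with weights $\gamma=(\gamma_1,\gamma_2,\gamma_3)$, of three unbiased estimators: similar-unlabeled, dissimilar-unlabeled (DU), and similar-dissimilar.
Theorem~4 of \citet{shimada2019} bounds its estimation error at confidence $1-\delta$ by
\begin{align}
V_\gamma&:=\frac{4\rho C_\cF+\sqrt{2C_\ell^2\log(12/\delta)}}{\Delta}\,\Gamma_\gamma,\label{eq:old}\\
\Gamma_\gamma&:=\frac{(2\gamma_1+\gamma_3)\pi_\rS}{\sqrt{2n_\rS}}+\frac{(2\gamma_2+\gamma_3)\pi_\rD}{\sqrt{2n_\rD}}
+\frac{|\gamma_1\pi_--\gamma_2\pi_+|+|\gamma_1\pi_+-\gamma_2\pi_-|}{\sqrt{n_\rU}}.\notag
\end{align}

For the zero-one loss, we use the following supervised learner as a subroutine.
\begin{prop}[Theorem~1 of \citealp{mqz2026}]\label{prop:mqz}
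For every class of binary classifiers of VC dimension at most $d$, there is a learner $\mathcal A$ with the following property.
Given $k$ i.i.d.\ labeled examples from a distribution on which the smallest error in the class is $L^*$, it outputs a binary classifier, not necessarily in the class, whose error is at most
\[
L^*+2\cdot10^8\left(\sqrt{\frac{L^*(d+\log(48/\delta))}{k}}+\frac{d+\log(48/\delta)}{k}\right)
\]
with probability at least $1-\delta$.
\end{prop}

\section{Proposed Method}\label{sec:method}
We first represent the risk through a witness.
We then give one algorithm for general losses and one for the zero-one loss.

\subsection{Risk Representation with a Witness}
We split the loss into its even and odd parts, as in \citet{patrini2016}:
\[
e_f(x):=\frac{\ell(f(x),+1)+\ell(f(x),-1)}{2},\qquad
g_f(x):=\frac{\ell(f(x),-1)-\ell(f(x),+1)}{C_\ell}\in[-1,1].
\]
For a function $w:\cX\to[-1,1]$, which we call a witness, define
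\[
\xi_w:=Sw(X')-w(X),\qquad M_w(g):=\E[g(X)w(X)]+\E[g(X)\xi_w].
\]

\begin{theorem}\label{thm:rep}
For every witness $w$ and bounded $g$, we have $M_w(g)=c(g)c(w)$ and $\E|\xi_w|\le2(1-|c(w)|)$.
If $c(w)\neq0$, then\footnote{All theorems are proved in Appendix~\ref{app}.}
\begin{equation}\label{eq:rep}
R(f)=\E[e_f(X)]-\frac{C_\ell}{2}\cdot\frac{\sign M_w(1)}{\sqrt{M_w(w)}}\,M_w(g_f).
\end{equation}
\end{theorem}

For $w=1$, Eq.\,\eqref{eq:rep} is the DU risk of \citet{shimada2019}, and its denominator is $\Delta$.
A better witness enlarges the denominator.
It also reduces the bound on $\E|\xi_w|$, and $\xi_w$ is the only quantity for which pairs are needed.

For a binary witness, $Sw(X')$ is the label $Y$ corrupted by independent noise of rate $\err(w)$.
Dividing by $c(w)$ is then the usual noise correction \citep{natarajan2013}.
Turning a weak predictor into a source of noisy labels is an idea familiar from co-training \citep{blum1998}.

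\subsection{Witness SDU Classification}
We divide the pairs into disjoint blocks of size $k$.
Let $\hat\E_j$ be the average over block $j$.
Let $\hat\E_{j,\rU}$ be the average over the $k+n_\rU$ points consisting of the first members of these pairs and the unlabeled data.
Define
\[
\hat Q_j(w):=\hat\E_j[Sw(X)w(X')],\qquad
\hat M_{w,j}(g):=\hat\E_{j,\rU}[gw]+\hat\E_j[g(X)\xi_w].
\]
These are unbiased for $c(w)^2$ and $c(g)c(w)$, respectively.
For binary $w$, the first fact is equivalent to Theorem~1 of \citet{bao2022}.

\paragraph{Algorithm 1.}
Let $k=\lfloor n/2\rfloor$, $\alpha=16K/\sqrt k$, $\tau=\min\{\alpha,1/4\}$, and $\cW=\{g_f:f\in\cF\}\cup\{1\}$.
\begin{enumerate}
\item Let $w_0$ maximize $\hat Q_1$ over $\cW$. Set $w=w_0$ if $\hat Q_1(w_0)>\hat Q_1(1)+2\alpha$, and $w=1$ otherwise.
\item Set $\hat s=\sign\hat M_{w,2}(1)$ and $\hat a=\max\{\hat M_{w,2}(w),\tau\}^{1/2}$.
\item Output a minimizer $\hat f\in\cF$ of
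$\hat R(f):=\hat\E_{2,\rU}[e_f]-\frac{C_\ell\,\hat s}{2\hat a}\hat M_{w,2}(g_f)$.
\end{enumerate}

\subsection{Practical Implementation}
Consider $f(x)=v^\top\phi(x)$ with bounded features and $\|v\|\le\Lambda$.
Let $\ell$ be convex with $\ell(z,+1)-\ell(z,-1)=-z$, as are the squared and double hinge losses used by \citet{shimada2019}.
Then $g_f=f/C_\ell$.
In Step~1, the best $v$ is $\Lambda$ times a leading unit eigenvector of the symmetric part of $\hat\E_1[S\phi(X)\phi(X')^\top]$, or zero if no eigenvalue is positive.
In Step~3, the first term is convex in $v$ and the second is linear.
Hence Algorithm~1 consists of one eigenvector computation and one convex program.

\subsection{Classification with the Zero-One Loss}
Let $\cH$ be a class of binary classifiers, and put $\cH^\otimes:=\{(x,x')\mapsto h(x)h(x'):h\in\cH\}$.
To obtain the optimal rate at low noise, we apply $\mathcal A$ twice.
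Its output on $\cH^\otimes$ need not be a product, so we extract witnesses by fixing the second argument.

\paragraph{Algorithm 2.}
Let $k=\lfloor n/5\rfloor$ and $J=\lceil\log_2(8/\delta)\rceil$.
\begin{enumerate}
\item Let $h_0$ maximize $\hat Q_1$ over $\cH$. Run $\mathcal A$ for $\cH^\otimes$ on block~1, with labels $S$, to obtain $G(x,x')$.
\item Let $z_1,\dots,z_J$ be the first members of $J$ pairs in block~2. Let $w$ maximize $\hat Q_3$ among the candidates $h_0,G(\cdot,z_1),\dots,G(\cdot,z_J)$.
\item Run $\mathcal A$ for $\cH\cup(-\cH)$ on the examples $(X,Sw(X'))$ from block~4 to obtain $g$.
\item Output $\hat h=\sign(\hat M_{g,5}(1))\,g$.
\end{enumerate}
Step~4 is a version of the class assignment rule of \citet{bao2022} in which unlabeled data reduce the variance.
The algorithm does not use $L$, $\eps$, or the value of $\Delta$.

\section{Theoretical Analysis}
We bound the estimation error of Algorithm~1 and compare it with \eqref{eq:old}.
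We then show that Algorithm~2 has optimal sample complexity.

\subsection{Estimation Error Bound for General Losses}\label{sec:bound}
The role of $\Delta$ is taken over by
\[
\kappa:=\sup_{w\in\cW}|c(w)|\in[\Delta,1].
\]
For a margin loss, $\kappa=\max\{\Delta,\ \sup_{f\in\cF}|R(-f)-R(f)|/C_\ell\}$.
So $\kappa$ is large whenever some $f$ is clearly better than its negative, however balanced the classes are.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:assume} and $n\ge\lambda$. Put
\[
\nu:=\min\{\pi_-,\,1-\kappa+\alpha\}+\frac\lambda n,\qquad
\zeta:=\sqrt{\frac\nu n}+\frac1{\sqrt{n+n_\rU}}\le\frac3{\sqrt n}.
\]
There is a universal constant $C$ such that, with probability at least $1-\delta$, Algorithm~1 satisfies
\begin{equation}\label{eq:general}
R(\hat f)-R(f^*)\le C\,C_\ell\left(\frac{K\zeta}{\max\{\kappa,\sqrt\tau\}}+\kappa\,\ind\bigl\{\Delta\kappa\le C\sqrt\lambda\,\zeta\bigr\}\right).
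\end{equation}
\end{theorem}

The indicator vanishes once $n>9C^2\lambda/(\Delta\kappa)^2$, a threshold that does not involve $C_\cF$.
Beyond it, the error is $O(C_\ell K/(\kappa\sqrt n))$.

\subsection{Comparison with the SDU Bound}\label{sec:compare}
\begin{corollary}
Let $V$ be the right-hand side of \eqref{eq:general} and $I$ the indicator in it.
If $n\pi_\rD\ge3\lambda$, then with probability at least $1-\delta$,
\[
V\lesssim\left(\frac\Delta\kappa+\frac{\sqrt\lambda}{K}\,I\right)\inf_\gamma V_\gamma .
\]
Both terms in the parentheses are at most $1$.
\end{corollary}
\begin{proof}
We have $\kappa I\le C\sqrt\lambda\,\zeta I/\Delta$ and $V_\gamma\ge C_\ell K\Gamma_\gamma/\Delta$, so it suffices to show $\zeta\lesssim\Gamma_\gamma$ for all $\gamma$.
By the Chernoff bound, $n_\rD\le2n\pi_\rD$ with probability at least $1-e^{-n\pi_\rD/3}\ge1-\delta$.
If $\gamma_2\le3/4$, the first term of $\Gamma_\gamma$ is at least $1/(8\sqrt{2n})\gtrsim\zeta$.
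If $\gamma_2>3/4$, then $\gamma_2\pi_+-\gamma_1\pi_-\ge1/4$, and hence $\Gamma_\gamma\gtrsim\sqrt{\pi_\rD/n}+1/\sqrt{n_\rU}$.
This is $\gtrsim\zeta$ because $\nu\le\pi_-+\pi_\rD/3\le2\pi_\rD$.
\end{proof}

\subsection{Optimal Sample Complexity}\label{sec:optimal}
Let $\cH$ be any class of VC dimension $d\ge4$ that contains the constant classifier $+1$.
Adding this classifier to a class raises its VC dimension by at most one.
Fix
\begin{equation}\label{eq:range}
0<\Delta<1,\qquad 0\le L\le\pi_-=\frac{1-\Delta}2,\qquad 0<\eps\le\frac{\pi_-}{64},\qquad \theta:=\max\{1-2L,\eps\}.
\end{equation}

\begin{definition}
Let $\mathcal P(\Delta,L)$ be the set of distributions with $\pi_+-\pi_-=\Delta$ and $\min_{h\in\cH}\err(h)\le L$.
A learner \emph{succeeds} with $(n,n_\rU)$ if, for every $P\in\mathcal P(\Delta,L)$, its output satisfies $\err(\hat h)\le\min_{h\in\cH}\err(h)+\eps$ with probability at least $1-\delta$.
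\end{definition}

The choice $L=\pi_-$ restricts nothing but the prior.
Define $\Phi:=\Phi_1+\Phi_2+\Phi_3$, where
\[
\Phi_1:=\frac{(L+\eps)(d+\lambda)}{\theta^2\eps^2},\qquad
\Phi_2:=\frac{L\lambda}{\theta^2\Delta^2},\qquad
\Phi_3:=\frac{\sqrt{(d+\lambda)\lambda}}{\Delta}.
\]

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ such that, under \eqref{eq:range}, Algorithm~2 succeeds whenever
\[
n\ge C_0\Phi\qquad\text{and}\qquad n+n_\rU\ge C_0\lambda/\Delta^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that, under \eqref{eq:range}, if any learner succeeds with $(n,n_\rU)$, then
\[
n\ge c_0\Phi\qquad\text{and}\qquad n+n_\rU\ge c_0\lambda/\Delta^2 .
\]
The learner may be randomized, may output classifiers outside $\cH$, and may know $\Delta$, $L$, $\eps$, and $\delta$.
\end{theorem}

The term $\Phi_1$ is the cost of the decision boundary.
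The remaining terms are the cost of finding which side of it is the majority, which amounts to measuring a difference of masses to precision $\Delta$.
This measurement is disturbed by label noise ($\Phi_2$), by the region whose labels have not yet been learned ($\Phi_3$), and by sampling error in the inputs ($\lambda/\Delta^2$).
Unlabeled data remove only the last of these.

Proposition~\ref{prop:mqz} is needed only for Theorem~\ref{thm:upper} with $L<1/4$.
For $L\ge1/4$, the same proof works with empirical risk minimization in place of $\mathcal A$.

\subsection{Comparison with Existing Rates}\label{sec:conseq}
Table~\ref{tab} evaluates Theorems~\ref{thm:upper} and \ref{thm:lower} in three cases.
In all of them, \eqref{eq:old} with $\ell(z,t)=(1-tz)/2$ and $C_\cF\asymp\sqrt d$ asks for order $(d+\lambda)/(\Delta^2\eps^2)$ pairs.
That order is optimal in the last row when $\Delta\ge\eps$.
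In the other rows, the costs of small $\eps$ and small $\Delta$ add instead of multiplying.

\begin{table}[ht]
\centering
\caption{Optimal number of pairs up to universal constants, for $\Delta\le1/2$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\toprule
 & No unlabeled data & Unlimited unlabeled data\\
\midrule
$L=0$ & $\dfrac{d+\lambda}{\eps}+\dfrac{\lambda}{\Delta^2}$ & $\dfrac{d+\lambda}{\eps}+\dfrac{\sqrt{(d+\lambda)\lambda}}{\Delta}$\\
$L=1/4$ & $\dfrac{d+\lambda}{\eps^2}+\dfrac{\lambda}{\Delta^2}$ & same\\
$L=\pi_-$ & $\dfrac{d}{\eps^2\max\{\Delta,\eps\}^2}+\dfrac{\lambda}{\eps^2\Delta^2}$ & same\\
\bottomrule
\end{tabular}
\end{table}

\citet{bao2022} measure the quality of a boundary by the clustering error $\min\{\err(h),\err(-h)\}$.
If $\err(\hat h)$ is replaced by this quantity in the definition of success, our proofs show that the sample complexity is of order $\Phi_1$, also when $\Delta=0$.
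For $\Delta=0$ and $L=1/2$ this is $(d+\lambda)/\eps^4$, so the exponent in their rate $n^{-1/4}$ is optimal in the worst case.
The optimal rate improves to $n^{-1/2}$ for fixed $0<L<1/2$ and to $n^{-1}$ for $L=0$.

When $L$ is bounded away from zero, the upper bound of Theorem~\ref{thm:upper} can also be deduced by combining Theorem~1 and Lemma~3 of \citet{bao2022} with a VC bound.
That route does not give the dependence on small $L$, the term $\Phi_3$, the effect of unlabeled data, or any of the lower bounds.

\section{Conclusion}
The DU risk estimator corresponds to a constant witness, and learning the witness removes the inverse prior gap from the model complexity term for every bounded Lipschitz loss.
For the zero-one loss, we characterized the required numbers of pairs and unlabeled points up to universal constants.
Our results are theoretical.
We have not optimized the constants, we do not claim that Algorithm~2 is computationally efficient, and we do not claim a matching lower bound for each individual surrogate loss.

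\begin{thebibliography}{99}
\bibitem[Bao et~al.(2018)]{bao2018} H.~Bao, G.~Niu, and M.~Sugiyama. Classification from pairwise similarity and unlabeled data. In \emph{ICML}, 2018.
\bibitem[Bao et~al.(2022)]{bao2022} H.~Bao, T.~Shimada, L.~Xu, I.~Sato, and M.~Sugiyama. Pairwise supervision can provably elicit a decision boundary. In \emph{AISTATS}, 2022. arXiv:2006.06207.
\bibitem[Bartlett et~al.(2005)]{bbm2005} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33(4), 2005.
\bibitem[Blum and Mitchell(1998)]{blum1998} A.~Blum and T.~Mitchell. Combining labeled and unlabeled data with co-training. In \emph{COLT}, 1998.
\bibitem[Devroye et~al.(1996)]{dgl1996} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[Devroye and Lugosi(2001)]{dl2001} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
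\bibitem[Futami and Ishida(2026)]{futami2026} F.~Futami and T.~Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.
\bibitem[Mathiasen et~al.(2026)]{mqz2026} M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem[Mohri et~al.(2018)]{mohri2018} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.
\bibitem[Natarajan et~al.(2013)]{natarajan2013} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NIPS}, 2013.
\bibitem[Patrini et~al.(2016)]{patrini2016} G.~Patrini, F.~Nielsen, R.~Nock, and M.~Carioni. Loss factorization, weakly supervised learning and label noise robustness. In \emph{ICML}, 2016.
\bibitem[Shimada et~al.(2019)]{shimada2019} T.~Shimada, H.~Bao, I.~Sato, and M.~Sugiyama. Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. arXiv:1904.11717, 2019. Journal version in \emph{Neural Computation}, 33(5), 2021.
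\bibitem[Tate et~al.(2026)]{tate2026} T.~Tate, K.~Sugiyama, and M.~Uchida. Binary classification from coupled pairwise labels. arXiv:2603.19713, 2026.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Zhang and Yan(2007)]{zhang2007} J.~Zhang and R.~Yan. On the value of pairwise constraints in classification and consistency. In \emph{ICML}, 2007.
\end{thebibliography}

\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Preliminaries}
We use two standard deviation bounds.
The first is in \citet[Chapter~3]{mohri2018}, and the second is Theorem~2.1 of \citet{bbm2005}.

\begin{lemma}\label{lem:std}
Consider $k$ i.i.d.\ observations and a class of functions with values in an interval of length $B$, variances at most $v$, and Rademacher complexity $\Rad$.
Let $Z$ be the supremum over the class of the absolute difference between empirical and true means.
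For $x>0$, each of the following holds with probability at least $1-2e^{-x}$:
\[
Z\le2\Rad+B\sqrt{\frac{x}{2k}},\qquad\qquad Z\le4\Rad+\sqrt{\frac{2vx}{k}}+\frac{4Bx}{3k}.
\]
\end{lemma}

We also use the contraction inequality: applying a $\rho$-Lipschitz map, which may depend on the observation, multiplies the Rademacher complexity by at most $\rho$.
A class of binary classifiers of VC dimension $d$ has $\Rad\lesssim\sqrt{d/k}$ \citep[Chapters~3 and 4]{dl2001}.

For distributions $Q,Q'$ on a finite set, let $\ov(Q,Q'):=\sum_\omega\min\{Q(\omega),Q'(\omega)\}$ be their overlap.
The two error probabilities of any test between $Q$ and $Q'$ sum to at least $\ov(Q,Q')$.
The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009} states that
\begin{equation}\label{eq:bh}
\ov(Q,Q')\ge\tfrac12e^{-\KL(Q\|Q')}.
\end{equation}
For distributions on $\{\pm1\}$ with means $u$ and $u'$, comparison with the $\chi^2$ divergence gives
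\begin{equation}\label{eq:chi}
\KL\le\frac{(u-u')^2}{1-u'^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rep}}
By the independence of the two members of a pair,
\[
M_w(g)=\E[Yg(X)\cdot Y'w(X')]=c(g)c(w).
\]
Let $s=\sign c(w)$.
Multiplying $\xi_w$ by $Y$ gives
\[
|\xi_w|=|Y'w(X')-Yw(X)|\le|s-Y'w(X')|+|s-Yw(X)|.
\]
Since $|s-Yw(X)|=1-sYw(X)$, each summand has mean $1-|c(w)|$.

Finally, $\ell(f(x),y)=e_f(x)-\frac{C_\ell}2yg_f(x)$, so $R(f)=\E[e_f]-\frac{C_\ell}2c(g_f)$.
Eq.\,\eqref{eq:rep} follows from $M_w(w)=c(w)^2$, $M_w(1)=\Delta c(w)$, and $\Delta>0$.
\qed

\subsection{Proof of Theorem~\ref{thm:general}}
Let $\cG_\cF:=\{g_f:f\in\cF\}$.
By contraction, $\Rad(\cG_\cF;k,\mu)\le2\rho C_\cF/(C_\ell\sqrt k)$ for all $k$ and $\mu$.

\begin{lemma}\label{lem:Q}
With probability at least $1-\delta/4$, $\sup_{w\in\cW}|\hat Q_1(w)-c(w)^2|\le\alpha$.
\end{lemma}
\begin{proof}
The signs $S_i$ can be absorbed into the Rademacher variables.
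We have $uu'=\frac14(u+u')^2-\frac14(u-u')^2$, and $t\mapsto t^2/4$ is $1$-Lipschitz on $[-2,2]$.
Hence the class $\{Sg(X)g(X'):g\in\cG_\cF\}$ has Rademacher complexity at most four times that of $\cG_\cF$.
Apply the first bound of Lemma~\ref{lem:std} with $x=\log(16/\delta)\le2\lambda$ to this class and to the single function $S$.
Both deviations are at most $(16\rho C_\cF/C_\ell+2\sqrt\lambda)/\sqrt k\le\alpha$.
\end{proof}

\begin{lemma}\label{lem:M}
Fix a witness $w$ and a block $j$ of size $k$.
Let $\cG$ be a class of functions into $[-1,1]$ with $\Rad(\cG;i,\mu)\le A/\sqrt i$ for all $i$ and $\mu$.
With probability at least $1-\delta/8$,
\[
\sup_{g\in\cG}|\hat M_{w,j}(g)-c(g)c(w)|\lesssim(A+\sqrt\lambda)\left(\sqrt{\frac{1-|c(w)|+\lambda/k}{k}}+\frac1{\sqrt{k+n_\rU}}\right).
\]
For a single function $g$, one may take $A=0$.
\end{lemma}
\begin{proof}
By contraction and Lemma~\ref{lem:std}, the uniform deviation of $\hat\E_{j,\rU}[gw]$ is $\lesssim(A+\sqrt\lambda)/\sqrt{k+n_\rU}$ with probability at least $1-\delta/16$.

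For the other term, put $v=1-|c(w)|$ and let $\xi_i$ be the value of $\xi_w$ on the $i$th pair.
Write $\xi_i=\sign(\xi_i)\int_0^2\ind\{|\xi_i|>t\}\,dt$ and $T_t=\{i:|\xi_i|>t\}$.
Given $T_t$, the points $X_i$ with $i\in T_t$ are i.i.d.\ from the law of $X$ conditioned on $|\xi_w|>t$.
Absorbing $\sign(\xi_i)$ into $\sigma_i$, we get
\[
\E\sup_{g\in\cG}\sum_{i=1}^k\sigma_i\xi_ig(X_i)
\le A\int_0^2\E\sqrt{|T_t|}\,dt
\le A\int_0^2\sqrt{k\Pr(|\xi_w|>t)}\,dt
\le A\sqrt{2k\,\E|\xi_w|}.
\]
By Theorem~\ref{thm:rep}, the class $\{g(X)\xi_w\}$ therefore has Rademacher complexity at most $2A\sqrt{v/k}$.
Its members take values in $[-2,2]$ and have variance at most $2\E|\xi_w|\le4v$.
By the second bound of Lemma~\ref{lem:std}, its uniform deviation is $\lesssim(A+\sqrt\lambda)\sqrt{v/k}+\lambda/k$ with probability at least $1-\delta/16$.
A union bound combines the two terms, so they need not be independent.
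\end{proof}

Work on the event of Lemma~\ref{lem:Q}, and put $a=|c(w)|$.
If the test in Step~1 selects $w_0$, then $a^2>\hat Q_1(1)+\alpha\ge\Delta^2$ and $a^2\ge\kappa^2-2\alpha$.
Otherwise $a=\Delta$ and $\kappa^2\le\hat Q_1(w_0)+\alpha\le\Delta^2+4\alpha$.
In both cases,
\begin{equation}\label{eq:a}
\Delta\le a\le\kappa,\qquad a^2\ge\kappa^2-4\alpha .
\end{equation}
In particular, $1-a\le\min\{2\pi_-,\,2(1-\kappa)+4\alpha\}\le4\nu$.

Condition on block~1, write $\hat M=\hat M_{w,2}$, and note that $k\ge n/3$.
Apply Lemma~\ref{lem:M} to $\cG_\cF$ and to $\{1\}$, and Lemma~\ref{lem:std} to $\{e_f\}$.
With total probability at least $1-\delta$, we have \eqref{eq:a} and, for a universal $C_1$,
\begin{gather*}
\sup_{g\in\cW}|\hat M(g)-c(g)c(w)|\le\beta:=C_1K\zeta,\qquad
|\hat M(1)-\Delta c(w)|\le C_1\sqrt\lambda\,\zeta,\\
\sup_{f\in\cF}|\hat\E_{2,\rU}[e_f]-\E[e_f]|\le C_\ell\beta .
\end{gather*}
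Since $\zeta\le3/\sqrt n$, we have $\beta\le C_1\alpha$.
As $w\in\cW$, this gives $\kappa^2\le a^2+4\alpha\le\hat a^2+(4+C_1)\alpha$.
If $\tau=\alpha$, then $\kappa^2\le(5+C_1)\hat a^2$.
If $\tau=1/4$, then $\kappa^2\le1\le4\hat a^2$.
Hence
\[
\hat a\gtrsim\bar\kappa:=\max\{\kappa,\sqrt\tau\}.
\]
Let $\mathcal E:=\sup_{g\in\cW}|\hat s\hat M(g)/\hat a-c(g)|$. Then
\[
R(\hat f)-R(f^*)\le2\sup_{f\in\cF}|\hat R(f)-R(f)|\le C_\ell(2\beta+\mathcal E).
\]
Since $\bar\kappa\le1$, it remains to bound $\mathcal E$.

\emph{Case 1: $a\ge\kappa/2$ and $a^2\ge\tau$.}
Truncation at $\tau$ can only move $\hat M(w)$ closer to $a^2$, so $|\hat a^2-a^2|\le\beta$ and $|\hat a-a|\le\beta/a$.
With $s=\sign c(w)$, every $g\in\cW$ satisfies
\[
\left|\frac{s\hat M(g)}{\hat a}-c(g)\right|\le\frac{\beta+\kappa|a-\hat a|}{\hat a}\le\frac{3\beta}{\hat a}.
\]
Therefore $\mathcal E\le3\beta/\hat a+2\kappa\,\ind\{\hat s\ne s\}$.
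Moreover, $\hat s\ne s$ forces $\Delta a\le C_1\sqrt\lambda\,\zeta$, and so $\Delta\kappa\le2C_1\sqrt\lambda\,\zeta$.
This gives \eqref{eq:general}.

\emph{Case 2: $a<\kappa/2$ or $a^2<\tau$.}
Then $a<1/2$, and \eqref{eq:a} gives $\Delta<1/2$ and $\kappa^2\le6\alpha$.
Hence $\pi_->1/4$ and $1-\kappa+\alpha\ge1-\kappa+\kappa^2/6\ge1/6$.
It follows that $\nu\ge1/6$ and $\alpha\lesssim K\zeta$.
Also $\kappa^2\le6\tau$, since $\kappa\le1$.
For either value of $\hat s$,
\[
\mathcal E\le\frac{\kappa^2+\beta}{\sqrt\tau}+\kappa\lesssim\frac{\alpha+\beta}{\sqrt\tau}\lesssim\frac{K\zeta}{\bar\kappa}.
\]
This gives \eqref{eq:general} again.
\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\kappa=\max_{h\in\cH}|c(h)|\ge1-2L$.
The excess error of $\hat h$ is at most $(\kappa-c(\hat h))/2$.
Put $r=(d+\lambda)/k$ and $\eta=10/C_0$.
We take $C_0$ large, and no implicit constant below depends on it.

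Since $k\ge n/10$, we have $k\ge\Phi/\eta$ and thus $r\le\eta\theta^2\eps^2/(L+\eps)$.
The function $x\mapsto x^2/(L+x)$ is increasing, $\eps\le\theta$, and $L+\theta\ge1/2$.
Hence
\begin{equation}\label{eq:r}
r\le2\eta\theta^4,\qquad \sqrt{Lr}+r\le2\sqrt\eta\,\theta\eps .
\end{equation}
In particular, $r\le1$ and $J\le k$.

By Sauer's lemma, for $i\ge d$ the class $\cH^\otimes$ has at most $(2ei/d)^d$ patterns on $i$ pairs, and $\cH\cup(-\cH)$ has at most $2(ei/d)^d$ patterns on $i$ points.
So both have VC dimension $\lesssim d$.
We use six events, each of which fails with probability at most $\delta/8$ given the earlier blocks.

\paragraph{The witness.}
For a binary classifier $h$, let
\[
q(h):=\Pr(S\ne h(X)h(X'))=\frac{1-c(h)^2}2,\qquad\text{so that}\qquad \frac{1-|c(h)|}2\le q(h)\le1-|c(h)| .
\]
The minimum of $q$ over $\cH$ is $(1-\kappa^2)/2\le2L$.

First, Lemma~\ref{lem:std} for $\cH^\otimes$ gives $c(h_0)^2\ge\kappa^2-C\sqrt r$.
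Second, Proposition~\ref{prop:mqz} gives $q_G:=\Pr(S\ne G(X,X'))\lesssim L+r$.
For fixed $G$, integrating over $(X,Y)$ shows that
\[
1-2q_G=\E\bigl[Y'\,c(G(\cdot,X'))\bigr]\le\E\bigl|c(G(\cdot,X'))\bigr|,
\]
so $\E\,q(G(\cdot,X'))\le2q_G$.
By Markov's inequality, each $z_j$ independently satisfies $q(G(\cdot,z_j))\le4q_G$ with probability at least $1/2$.
The third event is that some $z_j$ does.

Fourth, let $\hat q=(1-\hat Q_3)/2$.
Bernstein's inequality and $\log(16(J+1)/\delta)\lesssim\lambda$ give $|\hat q-q|\lesssim\sqrt{qr}+r$ for all $J+1$ candidates.
This implies both $|\hat q-q|\le C\sqrt r$ and $|\hat q-q|\le q/2+Cr$.
Since $w$ minimizes $\hat q$, we get $q(w)\le q(h_0)+C\sqrt r$ and $q(w)\le12q_G+Cr$.
With $a=|c(w)|$, this yields
\begin{equation}\label{eq:wit}
a^2\ge\kappa^2-C\sqrt r,\qquad 1-a\lesssim L+r .
\end{equation}

\paragraph{The boundary.}
On examples $(X,Sw(X'))$, a classifier $h$ has error $(1-c(w)c(h))/2$.
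The minimum over $\cH\cup(-\cH)$ is $(1-a\kappa)/2\le(1-a)/2+(1-\kappa)/2\lesssim L+r$.
The fifth event, from Proposition~\ref{prop:mqz}, is $c(w)c(g)\ge a\kappa-C(\sqrt{Lr}+r)$.
With $b=|c(g)|$, it implies
\begin{equation}\label{eq:b}
a(\kappa-b)\le C(\sqrt{Lr}+r).
\end{equation}
If $\kappa\ge\eps$, then $\kappa\ge\theta$.
For small $\eta$, Eqs.\,\eqref{eq:r}--\eqref{eq:b} give successively $a\ge\kappa/2$, $\kappa-b\le\eps/2$, and $b\ge\theta/2$.
If $\kappa<\eps$, then $\theta=\eps$, and $\kappa-b\le\eps$ holds trivially.
In both cases, the better of $g$ and $-g$ has excess error at most $\eps$.
So far we have used only $n\ge C_0\Phi_1$, and not $\Delta>0$, which proves the upper bound for the clustering error in Sec.\,\ref{sec:conseq}.

\paragraph{The sign.}
If $b<\theta/2$, then $\kappa<\eps=\theta$, and either sign gives excess error at most $(\kappa+b)/2\le\eps$.
Suppose that $b\ge\theta/2$.
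The sixth event, from Lemma~\ref{lem:M} with witness $g$ and class $\{1\}$, is
\begin{equation}\label{eq:sign}
|\hat M_{g,5}(1)-\Delta c(g)|\lesssim\sqrt{\frac{(1-b)\lambda}k}+\frac\lambda k+\sqrt{\frac\lambda N}.
\end{equation}
If $L\ge1/4$, the right-hand side is $\lesssim\sqrt{\lambda/k}\lesssim\sqrt\eta\,\theta\Delta$, because $k\ge\Phi_2/\eta$.

If $L<1/4$, then $\kappa\ge\theta>1/2$ and $a\ge1/4$.
By \eqref{eq:b}, $1-b\le2L+(\kappa-b)\lesssim L+r$.
The right-hand side of \eqref{eq:sign} is then
\[
\lesssim\sqrt{\frac{L\lambda}k}+\frac{\sqrt{(d+\lambda)\lambda}}k+\sqrt{\frac\lambda N}\lesssim\sqrt\eta\,\theta\Delta,
\]
where we used $k\ge\Phi_2/\eta$, $k\ge\Phi_3/\eta$, and $N\ge C_0\lambda/\Delta^2$ for the three terms.

For small $\eta$, the deviation in \eqref{eq:sign} is therefore less than $\theta\Delta/2\le\Delta b$.
Hence Step~4 chooses the sign of $c(g)$, and $c(\hat h)=b$.
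\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
All distributions below are supported on a set of $d$ points shattered by $\cH$.
We describe them by the marginal $\mu$ and the function $m(x)=\E[Y\mid X=x]$.
Then $\pi_+-\pi_-=\E_\mu m$, the smallest error in $\cH$ is $(1-\E_\mu|m|)/2$, and the excess error of any classifier $h$ is
\begin{equation}\label{eq:excess}
\sum_x\mu(x)|m(x)|\,\ind\{h(x)\ne\sign m(x)\}.
\end{equation}
Thus $(\mu,m)\in\mathcal P(\Delta,L)$ if and only if $\E_\mu m=\Delta$ and $\E_\mu|m|\ge1-2L$.
Let $\|\cdot\|$ be the norm of $L^2(\mu)$.

\begin{lemma}\label{lem:ov}
Let $Q,Q'$ be the laws of the whole data set under $(\mu,m)$ and $(\mu,m')$.
Suppose that one of $m'$ and $-m'$ agrees with $m$ outside a set $A$.
For every $n_\rU$, the following hold.
\begin{enumerate}
\item[(i)] If $\mu(A)\le1/2$, then $\ov(Q,Q')\ge e^{-4n\mu(A)}$.
\item[(ii)] If $|m|=|m'|=b\le1/2$ on $A$, then $\ov(Q,Q')\ge\frac12\exp(-22\,n\|m\|^2b^2\mu(A))$.
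\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E[S\mid X,X']=m(X)m(X')$, so replacing $m'$ by $-m'$ does not change $Q'$.
Assume therefore that $m=m'$ outside $A$.
The two laws agree on every outcome in which no member of a pair lies in $A$.
These outcomes have probability $(1-\mu(A))^{2n}\ge e^{-4n\mu(A)}$, which proves (i).

For (ii), the inputs have the same law under $Q$ and $Q'$.
The conditional means of $S$ differ only if a member of the pair lies in $A$, and then both have modulus at most $1/2$.
By \eqref{eq:chi}, the triangle inequality, and $\|m\|=\|m'\|$,
\[
\KL(Q\|Q')\le\tfrac43n\,\E\bigl[(m(X)m(X')-m'(X)m'(X'))^2\bigr]\le\tfrac{16}3n\|m\|^2\|m-m'\|^2 .
\]
Now use $\|m-m'\|^2\le4b^2\mu(A)$ and \eqref{eq:bh}.
\end{proof}

Fix a successful learner.
Note that $\eps\le1/128$, and that $L<1/4$ implies $\theta>1/2$.
Put $a=\min\{1,8\theta\}$. Then
\begin{equation}\label{eq:anchor}
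a(1-L)\ge\min\{1-L,4\theta\}\ge1-2L\ge\Delta,\qquad a/4>\eps .
\end{equation}

\paragraph{Step 1: $n\gtrsim\Phi_1$.}
We adapt the hypercube construction for supervised learning \citep[Chapter~14]{dgl1996}, using twin points to keep the prior fixed.
Let $1\le D\le(d-2)/2$ be an integer, and take points $z_+,z_-$ and $x_j,x_j'$ for $j\le D$.
Set
\[
(p,b)=(L,\,16\eps/L)\ \text{ if }L\ge32\eps,\qquad (p,b)=(16\eps,\,1)\ \text{ otherwise}.
\]
For $\sigma\in\{\pm1\}^D$, define
\begin{gather*}
\mu(z_\pm)=\frac{1-p\pm\Delta/a}2,\qquad \mu(x_j)=\mu(x_j')=\frac p{2D},\\
m_\sigma(z_\pm)=\pm a,\qquad m_\sigma(x_j)=-m_\sigma(x_j')=b\sigma_j .
\end{gather*}
In the first case, \eqref{eq:anchor} shows that $\mu\ge0$ and $\E_\mu|m_\sigma|\ge1-2L$.
In the second case, $a=1$, $1-p\ge1-2\pi_-=\Delta$, and $|m_\sigma|=1$.
In both cases $\E_\mu m_\sigma=\Delta$, so all these distributions lie in $\mathcal P(\Delta,L)$.

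We have $\|m_\sigma\|\lesssim\theta$.
Indeed, if $L<1/4$ then $\theta>1/2$, and if $L\ge1/4$ then $a\le8\theta$ and $b\le64\eps\le64\theta$.
For two vectors that differ only in coordinate $j$, apply Lemma~\ref{lem:ov} with $A=\{x_j,x_j'\}$, using (ii) in the first case and (i) in the second.
The overlap is at least $\frac12e^{-y}$, where
\[
y=\frac{Cn\theta^2\eps^2}{(L+\eps)D}.
\]
Let $F$ be the fraction of indices $j$ with $\hat h(x_j)\ne\sigma_j$.
For uniformly random $\sigma$, the testing bound applied to each coordinate gives $\E F\ge\frac14e^{-y}$.
By \eqref{eq:excess}, the excess error is at least $pbF/2=8\eps F$, so $F\le1/8$ with probability at least $1-\delta$.

For $D=\lfloor(d-2)/2\rfloor\ge d/5$, we get $\frac14e^{-y}\le\frac18+\delta\le\frac9{64}$, so $y\ge\log\frac{16}9$.
For $D=1$, we have $F\in\{0,1\}$, so $\frac14e^{-y}\le\delta$ and $y\ge\lambda/2$.
Together, these give
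\begin{equation}\label{eq:step1}
n\gtrsim\Phi_1\ge(d+\lambda)/\eps .
\end{equation}
This step is also valid for $\Delta=0$, and it applies to the clustering error.
Indeed, a mistake at $z_+$ costs at least $a/4>\eps$.
So if one of $\pm\hat h$ has excess error at most $\eps$, that one is $\hat h(z_+)\hat h$, which the learner can compute.

If $\Delta\ge\eps$, then $\Phi_2,\Phi_3\le\Phi_1$.
In Steps~2 and 3 we may therefore assume $\Delta<\eps$.

\paragraph{Step 2: $n\gtrsim\lambda/\Delta$ and $n\gtrsim\Phi_2$.}
For $s\in\{\pm1\}$, $a'\in\{a,1\}$, and $\Delta\le p\le1/2$, define on three points
\[
\mu(z_\pm)=\frac{1-p}2,\qquad\mu(z_0)=p,\qquad m_s(z_\pm)=\pm sa',\qquad m_s(z_0)=\frac\Delta p .
\]
Then $\E_\mu m_s=\Delta$, and $m_{+1}$ agrees with $-m_{-1}$ outside $\{z_0\}$.
By \eqref{eq:excess} and \eqref{eq:anchor}, excess error at most $\eps$ forces $\hat h(z_+)=s$.
So whenever both distributions lie in $\mathcal P(\Delta,L)$, the overlap of their data laws is at most $2\delta$.

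Take $p=\Delta$ and $a'=1$, so that $|m_s|=1$.
Lemma~\ref{lem:ov}(i) gives $e^{-4n\Delta}\le2\delta$, and hence $n\gtrsim\lambda/\Delta$.

If $L<2\Delta$, then $\theta>1/2$ and $\Phi_2\le8\lambda/\Delta$, so we are done.
Otherwise take $p=L$ and $a'=a$, which is admissible by \eqref{eq:anchor}.
Here $b=\Delta/L\le1/2$, and $\|m_s\|\lesssim\theta$ as in Step~1.
Lemma~\ref{lem:ov}(ii) gives $\frac12\exp(-Cn\theta^2\Delta^2/L)\le2\delta$, and hence $n\gtrsim\Phi_2$.

\paragraph{Step 3: $n\gtrsim\Phi_3$.}
We spread the imbalance between the classes over many light points, most of which never appear in a pair.
Let $D$ be the largest even integer not exceeding $d-2$, so that $D\ge2d/5$.
If $D<4\lambda$, then $\Phi_3\lesssim\lambda/\Delta$ and Step~2 applies.

Assume $D\ge4\lambda$, and let $t$ be the largest even integer not exceeding $\sqrt{D\lambda}/4$.
Since $\sqrt{D\lambda}\ge2\lambda>8$, we have $\sqrt{D\lambda}/8\le t\le D/8$ and $\Phi_3\lesssim t/\Delta$.
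If $D\Delta/t>1/2$, then $\Phi_3\lesssim d$ and \eqref{eq:step1} applies.
Otherwise, put
\[
\mu(x_j)=\frac\Delta t\quad(j\le D),\qquad \mu(z_\pm)=\frac{1-D\Delta/t}2\ge\frac14 .
\]
Given $s\in\{\pm1\}$, draw $\sigma$ uniformly from the vectors in $\{\pm1\}^D$ with $\sum_j\sigma_j=st$.
Assign the deterministic labels $m(z_\pm)=\pm s$ and $m(x_j)=s\sigma_j$.
Every such distribution has $\E_\mu m=\Delta$ and lies in $\mathcal P(\Delta,0)\subseteq\mathcal P(\Delta,L)$.
Let $Q_s$ be the law of the data averaged over $\sigma$.
Excess error at most $\eps$ forces $\hat h(z_+)=s$, so $\ov(Q_{+1},Q_{-1})\le2\delta$.

Suppose that $n\le t/(16\Delta)$.
The expected number of pair members in $\{x_1,\dots,x_D\}$ is $2nD\Delta/t\le D/8$.
So with probability at least $1/2$, at most $D/4$ of the $x_j$ occur in pairs.
Condition on all inputs, whose law does not depend on $(s,\sigma)$, and suppose that this event holds.
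The factor $s$ cancels in every product of two labels.
Hence the similarities are a fixed function of at most $D/4$ coordinates of $\sigma$.

Reveal these coordinates one at a time.
Each sign occurs more than $D/4$ times in $\sigma$, so every history is possible under both values of $s$.
After $i<D/4$ coordinates with sum $v$, the next has mean $(st-v)/(D-i)$.
For $s=\pm1$, these means have modulus at most $1/2$ and differ by at most $8t/(3D)$.
By the chain rule and \eqref{eq:chi}, the divergence between the two conditional laws of the data is at most
\[
\frac D4\cdot\frac43\left(\frac{8t}{3D}\right)^2\le\frac{3t^2}D\le\frac\lambda4 .
\]
Applying \eqref{eq:bh} and averaging over the inputs gives $\ov(Q_{+1},Q_{-1})\ge\frac14\delta^{1/4}>2\delta$, a contradiction.
Therefore $n>t/(16\Delta)\gtrsim\Phi_3$.

\paragraph{Step 4: $N\gtrsim\lambda/\Delta^2$.}
Here $\Delta$ is again arbitrary.
For $\Delta>1/2$, the claim follows from \eqref{eq:step1}.
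For $\Delta\le1/2$ and $s\in\{\pm1\}$, let $\mu_s(z_\pm)=(1\pm s\Delta)/2$ and $m_s(z_\pm)=\pm s$.
Both distributions lie in $\mathcal P(\Delta,0)$, and excess error at most $\eps$ forces $\hat h(z_+)=s$.

Under both, a pair is similar exactly when its members coincide.
The data are thus equivalent to $2n+n_\rU$ independent signs with mean $s\Delta$.
By \eqref{eq:chi}, the divergence between the two data laws is at most $2N\cdot4\Delta^2/(1-\Delta^2)\le11N\Delta^2$.
By \eqref{eq:bh}, $\frac12e^{-11N\Delta^2}\le2\delta$, which gives $N\gtrsim\lambda/\Delta^2$.
\qed

\end{document}
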